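\documentclass[letterpaper,10pt,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{\LARGE\bf A Minimax Optimal Always-Feasible Optimizer for\\ Online Time-Varying Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately a time-varying (TV) convex program can be tracked from sampled local measurements when its moving constraints must hold at every instant. The $\mathcal L_1$ adaptive optimizer of Kim and Hovakimyan certifies a tube and an optimality gap for a smooth, strongly convex barrier cost under an inaccurate prediction model. We give an optimizer that certifies the constrained problem itself under Slater's condition, with or without strong convexity, and even when the data are driven by the decision. For sampling period $T_s$ and convexity modulus $m_f\in[0,1]$, it is always strictly feasible, and its ultimate optimality gap is of order
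\[
\min\big\{T_s^{3/4},\ (T_s^2/m_f)^{3/5},\ (T_s/m_f)^{3/2}\big\},
\]
independently of the number of variables and constraints. A lower bound matches all three regimes up to a constant factor.
\end{abstract}

\section{INTRODUCTION}
In robotics and control, decisions are often computed from an optimization problem whose cost and constraints move with incoming data. Time-varying (TV) optimizers follow the solution by predicting this motion~\cite{survey,pcip}. The prediction is seldom exact, and the data arrive only at sampling instants, whereas the constraints are in force at all times.

Kim and Hovakimyan~\cite{kh} addressed inexact prediction with $\mathcal L_1$ adaptive optimization ($\mathcal L_1$-AO). Their main theorem gives a tube, computable in advance, around the minimizer of a strongly convex cost. For fixed problem constants and the best filter bandwidth, the certified ultimate radius is of order $T_s^{1/4}$ and the certified gap is of order $T_s^{1/2}$. Constraints enter through a barrier whose derivatives are assumed bounded. They leave two extensions open: removing strong convexity, and letting the decision influence the data through a dynamical system.

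\textbf{Statement of Contributions:}
We give a sampled-data optimizer that covers both extensions, and we prove that its gap has the best possible order. Let
\begin{equation}\label{eq:E}
\mathcal E:=\min\Big\{T_s^{3/4},\Big(\frac{T_s^2}{m_f}\Big)^{3/5},\Big(\frac{T_s}{m_f}\Big)^{3/2}\Big\},
\end{equation}
where the last two terms are infinite if $m_f=0$. The minimum switches at $m_f=T_s^{3/4}$ and at $m_f=T_s^{1/3}$.

\noindent\underline{\textit{Feasibility}}:
All moving constraints hold strictly for all $t\ge0$, including between samples. Active gradients may be linearly dependent, and the minimizer need not be differentiable or unique.

\noindent\underline{\textit{Performance}}:
For $m_f>0$, the tracking error is at most an exponentially decaying transient plus $O(\sqrt{\mathcal E/m_f})$. This radius is optimal when $m_f\ge T_s^{1/3}$. For fixed $m_f$ it is of order $T_s^{3/4}$. Under the hypotheses of~\cite{kh}, the same adaptation law gives radius $O(T_s^2)$.

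\noindent\underline{\textit{Optimality}}:
The optimality gap is at most a transient plus $O(\mathcal E)$. Every deterministic always-feasible optimizer with the same measurements has worst-case ultimate gap at least $\mathcal E/2000$.

\textbf{Related work:}
For smooth strongly convex costs, prediction-correction methods achieve tracking error $O(T_s^2)$, also with estimated time derivatives~\cite{pc16}, and they extend to fixed feasible sets~\cite{pc17}. Extrapolation gives higher orders under additional smoothness~\cite{epc,sharp}. The continuation method of~\cite{dkrv} treats parametric variational inequalities under strong regularity. For first-order methods, tracking lower bounds and regularization are studied in~\cite{mbd}, and acceleration without strong convexity, with a time-invariant nonsmooth term, is studied in~\cite{kmt}. These results do not certify feasibility for moving constraints.

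The interior-point flow of~\cite{pcip} does so, using continuous measurements. Hamoud, Usmanova and Levy~\cite{hul} obtain zero violation of slowly changing constraints in discrete rounds, with bounds on dynamic regret. Feasible methods for static problems include~\cite{wf,nn}. We know of no earlier matching bounds for always-feasible tracking from sampled second-order information. The tools that we borrow are credited in Section~\ref{sec:alg}.

\textbf{Notation:}
Norms are Euclidean or induced, $[p]:=\{1,\dots,p\}$, and $s_+:=\max\{s,0\}$. We write $t_k:=kT_s$ and $v_k:=v(t_k)$. For a function $\phi$, let $J\phi(u):=(\phi(u),\nabla\phi(u))$.

\section{PRELIMINARIES}
We study the problem
\begin{equation}\label{eq:prob}
\min_{v\in X} f_0(t,v)\quad\text{subject to}\quad f_i(t,v)\le0,\quad i\in[p],
\end{equation}
where $X\subset\mathbb R^{n_v}$ is a known compact convex set of diameter at most $D$. Let $f^\star(t)$ be the optimal value and $v^\star(t)$ any minimizer. Each $f_i(t,\cdot)$ is $C^2$ near $X$, and $f_i$ and $\nabla_vf_i$ are $C^1$ in $t$.

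A \emph{prediction model} consists of continuous functions $\hat\nabla_tf_i$ and $\hat\nabla_{vt}f_i$ of $(t,v)$, fixed in advance and possibly zero. The \emph{prediction errors} are $\hat\nabla_tf_i-\nabla_tf_i$ and $\hat\nabla_{vt}f_i-\nabla_{vt}f_i$.

\begin{definition}\label{def:opt}
A \emph{sampled-data optimizer} is a deterministic rule that, at each $t_k$, measures $f_i$, $\nabla_vf_i$ and $\nabla_{vv}f_i$ at the single point $(t_k,v_k)$, for $0\le i\le p$. It then commits to a continuous path $v:[t_k,t_{k+1}]\to X$ starting at $v_k$. It is \emph{always feasible} on a class of problems if $f_i(t,v(t))\le0$ for all $i\in[p]$, all $t\ge0$, and every problem in the class.
\end{definition}

\noindent\textbf{Problem Statement:}
Find an always-feasible sampled-data optimizer with bounds on $f_0(t,v(t))-f^\star(t)$ and $\|v(t)-v^\star(t)\|$ that are computable in advance, and find the smallest achievable order of these bounds.

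\subsection{Prediction-Correction Interior-Point Method}
The method of~\cite{pcip} replaces the constraints by a logarithmic barrier, which gives an unconstrained cost $\Phi$. With exact prediction and gain $\beta>0$, it uses
$\dot v=-(\nabla_{vv}\Phi)^{-1}(\nabla_{vt}\Phi+\beta\nabla_v\Phi)$.
Then $\nabla_v\Phi(t,v(t))=e^{-\beta t}\nabla_v\Phi(0,v_0)$. Thus the ideal trajectory minimizes $\Phi$ plus a decaying linear term. We use the same linear term to shape our transient.

\subsection{$\mathcal L_1$ Adaptive Optimization}
$\mathcal L_1$-AO adds to such a baseline a gradient predictor, a piecewise-constant adaptation law, and a low-pass filter of bandwidth $\omega$. Define
\[
\mathcal O_\nabla(t,\rho):=\{v:\|\nabla_v\Phi(t,v)\|\le\rho\},\qquad
\mathcal T_\nabla(\rho):=\textstyle\bigcup_{t\ge0}\mathcal O_\nabla(t,\rho).
\]
Assuming derivative bounds on $\mathcal T_\nabla(\rho)$, \cite[Theorem~1]{kh} gives $v(t)\in\mathcal O_\nabla(t,\rho)$ and an ultimate radius proportional to $(\zeta_1+\zeta_4T_s)^{1/2}$. The constants there satisfy $\zeta_1\ge c_1/\omega$ and $\zeta_4\ge c_2\omega$ with $c_1,c_2>0$. The best choice of $\omega$ therefore gives the order $T_s^{1/4}$ quoted above.

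\section{ALWAYS-FEASIBLE ADAPTIVE OPTIMIZATION}\label{sec:alg}
A step of length $r$ reaches a point where the constraints are known only to accuracy $r^3$. Feasibility then requires a margin of that size, and the margin adds to the gap. The optimizer must therefore keep up with the minimizer using short steps.

\subsection{Algorithm and Architecture}
\begin{assumption}\label{as:cvx}
On $X$, $\nabla_{vv}f_0\succeq m_fI$ with $m_f\in[0,1]$, and $\nabla_{vv}f_i\succeq0$ for $i\in[p]$. There is $\gamma>0$ such that, for each $t$, some $\bar v(t)\in X$ satisfies $f_i(t,\bar v(t))\le-\gamma$ for all $i\in[p]$. The initial point is $v_0=\bar v(0)$.
\end{assumption}

\begin{assumption}\label{as:reg}
There is $\Delta>0$ such that, on $\mathbb R_{\ge0}\times X$ and for $0\le i\le p$:
\begin{enumerate}
\item[(i)] $\|\nabla_vf_0\|\le\Delta$, and $\nabla_{vv}f_i$ is $\Delta$-Lipschitz in $v$;
\item[(ii)] $f_i$, $\nabla_vf_i$ and $\nabla_{vv}f_i$ are $\Delta$-Lipschitz in $t$;
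\item[(iii)] each prediction error $e$ satisfies, for $|t-t'|\le1$,
\[
\|e(t,u)-e(t',u)\|\le\Delta\big(|t-t'|^{1/2}+\|v(t)-v(t')\|\big).
\]
\end{enumerate}
\end{assumption}

The optimizer knows $m_f$, $\gamma$ and $\Delta$, but not $\bar v(t)$ for $t>0$. The functions $f_i$ may depend causally on the path $v(\cdot)$. In that case the assumptions are required for every continuous path in $X$, and \eqref{eq:prob} refers to the realized functions.

\emph{Reference cost.}
Choose $\beta>0$ and set
\begin{gather*}
g_0:=\nabla_vf_0(0,v_0),\qquad B:=2\Delta D+D^2/2,\qquad \Lambda:=2B/\gamma,\\
L:=1+(1+\Lambda)\Delta+\beta\Delta(1+D),\qquad \bar m:=\max\{m_f,T_s^{3/4}\},\qquad \mu:=\bar m/L .
\end{gather*}
The optimizer runs in one of two modes, selected offline. Its step scale $r$ and accuracy $\varepsilon$ are
\begin{equation}\label{eq:par}
\begin{aligned}
&\text{adaptive mode, if } T_s\le2^{-15}\mu^3: && r:=4(T_s/\mu)^{1/2}, && \varepsilon:=5r^3;\\
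&\text{momentum mode, otherwise:} && r:=2(T_s^2/\mu)^{1/5}, && \varepsilon:=100r^3.
\end{aligned}
\end{equation}
Define
\begin{gather*}
f_{\rm r}(t,u):=f_0(t,u)-e^{-\beta t}g_0^\top(u-v_0)+\tfrac{\bar m-m_f}{2}\|u-v_0\|^2,\\
F_0:=\frac{f_{\rm r}}L,\qquad F_i:=\frac{f_{\rm r}+\Lambda f_i}{L}+3\varepsilon\quad(i\in[p]),\qquad F:=\max_{0\le j\le p}F_j .
\end{gather*}
This is the classical exact penalty, applied to tightened constraints. Let $M_{j,k}$ be the second-order Taylor polynomial of $F_j(t_k,\cdot)$ at $v_k$, and let $M_k:=\max_jM_{j,k}$. Models of this form are used for static problems in~\cite{dn}.

\emph{Adaptive mode.}
Let $P_j(t,u)$ be the prediction of $(\nabla_tF_j,\nabla_{vt}F_j)$ formed from the prediction model and the exact derivative of the term $e^{-\beta t}g_0^\top(u-v_0)$. For $k\ge1$ and $t\in[t_k,t_{k+2}]$, the adaptation law and the predictor are
\begin{equation}\label{eq:adapt}
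\begin{aligned}
\hat\sigma_{j,k}&:=\frac1{T_s}\Big(JM_{j,k}(v_k)-JM_{j,k-1}(v_k)-\int_{t_{k-1}}^{t_k}P_j(s,v_k)\,ds\Big),\\
\big(\hat c_{j,k}(t),\hat g_{j,k}(t)\big)&:=JM_{j,k}(v_k)+\int_{t_k}^t\big(P_j(s,v_k)+\hat\sigma_{j,k}\big)\,ds,\\
Q_{j,k}(t,u)&:=\hat c_{j,k}(t)+\hat g_{j,k}(t)^\top(u-v_k)+\tfrac12(u-v_k)^\top\nabla_{vv}F_j(t_k,v_k)(u-v_k),\\
w_k(t)&:=\argmin_{u\in X,\ \|u-v_k\|\le r}\ \max_jQ_{j,k}(t,u).
\end{aligned}
\end{equation}
Put $w_0\equiv v_0$, and $v\equiv v_0$ on $[0,t_1]$. In place of the low-pass filter, we blend consecutive predictions:
\begin{equation}\label{eq:blend}
v(t):=\frac{t_{k+1}-t}{T_s}\,w_{k-1}(t)+\frac{t-t_k}{T_s}\,w_k(t),\qquad t\in[t_k,t_{k+1}],\ k\ge1 .
\end{equation}
The estimate $\hat\sigma_{j,k}$ is a backward-difference version~\cite{pc16} of the piecewise-constant law in~\cite{kh}, applied to each constraint separately.

\emph{Momentum mode.}
Let $\ell:=32r$, $\eta:=16r^3$, $a:=\sqrt{\mu/(\mu+\ell)}$ and $z_0:=v_0$. One iteration takes two samples. For even $k$,
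\begin{equation}\label{eq:mom}
\begin{aligned}
y_k&:=(v_k+az_k)/(1+a),\\
S_k&:=\{u\in X:\|u-v_k\|\le3r,\ M_k(u)\le M_k(v_k)+4\eta\},\\
v_{k+1}&:=\argmin_{u\in S_k}\|u-y_k\|,\\
v_{k+2}&:=\argmin_{u\in X}\ M_{k+1}(u)+\tfrac\ell2\|u-y_k\|^2 .
\end{aligned}
\end{equation}
The last problem has optimal multipliers $\lambda_j\ge0$ that sum to one and are supported on the indices attaining $M_{k+1}(v_{k+2})$. After the measurement at $t_{k+2}$, set
\begin{equation}\label{eq:z}
\begin{aligned}
q_k&:=\ell(y_k-v_{k+2})+\textstyle\sum_j\lambda_j\big(\nabla_vF_j(t_{k+2},v_{k+2})-\nabla M_{j,k+1}(v_{k+2})\big),\\
z_{k+2}&:=(1-a)z_k+av_{k+2}-(a/\mu)q_k .
\end{aligned}
\end{equation}
The path $v(t)$ interpolates the points $v_k$ linearly.

This recursion is an accelerated inexact proximal step in the manner of Monteiro and Svaiter~\cite{ms}; see also~\cite{ball} for the acceleration of short steps. We analyze it by averaging quadratic lower bounds~\cite{dfr}. The usual scheme would measure at $y_k$, which can be infeasible. We measure instead at its projection onto a model level set, a device from level methods~\cite{lnn}. The proof shows that this point is feasible and that its distance to $v_{k+2}$ is at most $\|y_k-v_{k+2}\|$, which is what acceleration needs.

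\subsection{Performance and Optimality Analysis}
Choose $T_s$ so that
\begin{equation}\label{eq:cond}
T_s\le\min\{1/4,\ \gamma/(4\Delta)\},\qquad 3L\varepsilon\le B,
\end{equation}
and let $\zeta:=4L\varepsilon+(\bar m-m_f)D^2/2$. Appendix~\ref{app:upper} shows that $\varepsilon\le2^{15}L^{3/2}\mathcal E$. Hence \eqref{eq:cond} holds for all small $T_s$, uniformly in $m_f$.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:cvx} and~\ref{as:reg} and condition \eqref{eq:cond} hold. Then \eqref{eq:par}--\eqref{eq:z} define a sampled-data optimizer such that, for all $t\ge0$,
\begin{gather}
f_i(t,v(t))<0,\qquad i\in[p],\label{eq:feas}\\
0\le f_0(t,v(t))-f^\star(t)\le e^{-\beta t}\|g_0\|D+\zeta .\label{eq:gap}
\end{gather}
If $m_f>0$, then also
\begin{equation}\label{eq:tube}
\|v(t)-v^\star(t)\|\le e^{-\beta t}\|g_0\|/m_f+\sqrt{2\zeta/m_f}.
\end{equation}
Moreover, $\zeta\le(2^{17}L^{5/2}+D^2/2)\,\mathcal E$.
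\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

For the converse, let $\mathcal P(m_f)$ be the class of problems that satisfy both assumptions with $X=[-1,1]^3$, $p=3$, $v_0=(0,1,0)$, $\gamma=1/2$ and $\Delta=6$, with the zero prediction model and with data independent of $v(\cdot)$.

\begin{theorem}\label{thm:lower}
Let $T_s\le1/4$ and $m_f\in[0,1]$.
\begin{enumerate}
\item[(a)] There is a problem in $\mathcal P(m_f)$ on which every sampled-data optimizer that is always feasible on $\mathcal P(m_f)$ satisfies
\[
\limsup_{k\to\infty}\big(f_0(t_k,v_k)-f^\star(t_k)\big)\ge\mathcal E/2000 .
\]
\item[(b)] If $m_f\ge T_s^{1/3}$, then for every sampled-data optimizer, feasible or not, some problem in $\mathcal P(m_f)$ gives
\[
\limsup_{k\to\infty}\|v_k-v^\star(t_k)\|\ge\tfrac1{100}\sqrt{\mathcal E/m_f}.
\]
\end{enumerate}
Both statements remain true if each measurement also includes the exact values of $\nabla_tf_i$ and $\nabla_{vt}f_i$ at $(t_k,v_k)$.
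\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\begin{corollary}
For $T_s$ below an absolute constant and all $m_f\in[0,1]$, the minimax ultimate gap of always-feasible sampled-data optimizers on $\mathcal P(m_f)$ is $\Theta(\mathcal E)$. For $m_f\ge T_s^{1/3}$, the minimax ultimate tube radius is $\Theta(T_s^{3/4}m_f^{-5/4})$. The implied constants are absolute.
\end{corollary}
\begin{proof}
Combine Theorem~\ref{thm:lower} with Theorem~\ref{thm:upper} for $\beta=1$.
\end{proof}

We next return to the exact setting of~\cite{kh}, where $\nabla_{vv}\Phi\succeq m_fI$ with $m_f>0$ and derivative bounds are available only on a tube. Let $g_0:=\nabla_v\Phi(0,v_0)$. Run \eqref{eq:adapt}--\eqref{eq:blend} with $X=\mathbb R^{n_v}$, $r=\infty$, and the single function $F_0=\Phi-e^{-\beta t}g_0^\top v$. Then
\[
w_k(t)=v_k-\nabla_{vv}\Phi(t_k,v_k)^{-1}\hat g_{0,k}(t),
\]
so one Hessian factorization per sample suffices.

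\begin{theorem}\label{thm:smooth}
Let $\rho\ge\|g_0\|+\epsilon_0$ with $\epsilon_0>0$. Suppose that $\Delta$ bounds the norms of $\nabla_{vt}\Phi$, $\nabla_{vv}\Phi$, $\nabla_{vvt}\Phi$, $\nabla_{vvv}\Phi$ and $\partial_t(\hat\nabla_{vt}\Phi-\nabla_{vt}\Phi)$ on $\mathbb R_{\ge0}\times\mathcal T_\nabla(\rho)$; such a $\Delta$ exists under \cite[Assumption~2]{kh}. Put
\[
\nu:=(\Delta+\beta\|g_0\|)/m_f,\qquad K:=14\Delta(1+\nu)^2/m_f .
\]
If $T_s\le\min\{\epsilon_0/(2\Delta\nu),\,\nu/K\}$, then $v(t)\in\mathcal O_\nabla(t,\rho)$ for all $t\ge0$, and
\[
v(t)\in\mathcal O_\nabla\big(t,\ e^{-\beta t}\|g_0\|+\Delta KT_s^2\big)\qquad\text{for all }t\ge2T_s .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:smooth}.
\end{proof}

By strong convexity, the ultimate tracking error in Theorem~\ref{thm:smooth} is $O(T_s^2)$ and the ultimate gap is $O(T_s^4)$. These orders are known in discrete time~\cite{pc16}. The theorem shows that they hold at all times under the hypotheses of~\cite{kh}. Theorem~\ref{thm:lower} shows that they cannot extend uniformly to moving constraints under Slater's condition.

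\begin{remark}\label{rem:scope}
Theorems~\ref{thm:upper} and~\ref{thm:lower} count measurements, not arithmetic. The convex model problems are assumed to be solved exactly, and they cost more than the linear solve in $\mathcal L_1$-AO. Finitely many solves per sample suffice: $w_k$ may be replaced by its linear interpolant on a grid of mesh at most $r^3/5$ (see Lemma~\ref{lem:adapt}). The lower bounds do not apply to optimizers that measure continuously or know the functions $f_i$ globally. We have not optimized the constants, and we do not claim that the radius in \eqref{eq:tube} is optimal for $m_f<T_s^{1/3}$.
\end{remark}

\section{EXAMPLES}
We check the assumptions analytically in two cases. No simulations are reported.

\subsection{Example 1: A moving constraint}
The first example of~\cite{kh} has $f_0=v^2/2$ and $f_1=v+3\sin3t$, with the zero prediction model. Our assumptions hold with $X=[-4,0]$, $v_0=-4$, $\gamma=m_f=1$ and $\Delta=27$. For small $T_s$, Theorem~\ref{thm:upper} gives strict feasibility and ultimate gap $O(T_s^{3/2})$, although the minimizer $\min\{0,-3\sin3t\}$ has corners.

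For the barrier cost $v^2/2-\log(-f_1)$, the minimizer at times with $\sin3t=-1$ is $(3-\sqrt{13})/2$. This point belongs to every $\mathcal T_\nabla(\rho)$, and the constraint boundary later passes through it. Thus the Hessian bound in \cite[Assumption~2]{kh}, as stated, fails for this example.

\subsection{Example 2: Data driven by the decision}
Let $f_i(t,u)=\varphi_i(d(t),u)$ with smooth $\varphi_i$, where the data follow an unknown system
\[
\dot d(t)=\Psi(t,d(t),v(t)).
\]
Suppose that $\Psi$ is bounded and Lipschitz, that $d$ stays in a compact set, and that Assumption~\ref{as:cvx} holds. Parts (i) and (ii) of Assumption~\ref{as:reg} follow from compactness and the bound on $\dot d$. With the zero prediction model, the errors are $-\partial_d\varphi_i\,\Psi$ and $-\partial_d\nabla_v\varphi_i\,\Psi$. They are Lipschitz in $(t,d(t),v(t))$, which gives (iii). Theorem~\ref{thm:upper} therefore applies in closed loop, with no small-gain condition.

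\section{CONCLUSIONS}
Under Slater's condition, the best ultimate gap for always-feasible tracking from sampled second-order measurements has the order \eqref{eq:E}. Estimating the prediction error attains this order when the curvature is large relative to $T_s^{1/3}$. Momentum with a level-set projection attains it in the remaining range, including $m_f=0$. Open questions include measurement noise, the optimal tube radius at small curvature, and whether a bounded number of linear solves per sample can attain the same gap.

\begin{thebibliography}{99}
\bibitem{survey} A. Simonetto, E. Dall'Anese, S. Paternain, G. Leus, and G. B. Giannakis, ``Time-varying convex optimization: Time-structured algorithms and applications,'' \emph{Proc. IEEE}, vol. 108, 2020.
\bibitem{pcip} M. Fazlyab, S. Paternain, V. M. Preciado, and A. Ribeiro, ``Prediction-correction interior-point method for time-varying convex optimization,'' \emph{IEEE Trans. Autom. Control}, vol. 63, 2018.
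\bibitem{kh} J. Kim and N. Hovakimyan, ``$\mathcal L_1$ adaptive optimizer for online time-varying convex optimization,'' arXiv:2409.16583, 2024.
\bibitem{pc16} A. Simonetto, A. Mokhtari, A. Koppel, G. Leus, and A. Ribeiro, ``A class of prediction-correction methods for time-varying convex optimization,'' \emph{IEEE Trans. Signal Process.}, vol. 64, 2016.
\bibitem{pc17} A. Simonetto and E. Dall'Anese, ``Prediction-correction algorithms for time-varying constrained optimization,'' \emph{IEEE Trans. Signal Process.}, vol. 65, 2017.
\bibitem{epc} N. Bastianello, R. Carli, and A. Simonetto, ``Extrapolation-based prediction-correction methods for time-varying convex optimization,'' \emph{Signal Process.}, vol. 210, 2023.
\bibitem{sharp} T. Kamijima, N. Marumo, and A. Takeda, ``A simple yet highly accurate prediction-correction algorithm for time-varying optimization,'' arXiv:2504.05798, 2025.
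\bibitem{dkrv} A. L. Dontchev, M. I. Krastanov, R. T. Rockafellar, and V. M. Veliov, ``An Euler--Newton continuation method for tracking solution trajectories of parametric variational inequalities,'' \emph{SIAM J. Control Optim.}, vol. 51, 2013.
\bibitem{mbd} L. Madden, S. Becker, and E. Dall'Anese, ``Bounds for the tracking error of first-order online optimization methods,'' arXiv:2003.02400, 2020.
\bibitem{kmt} T. Kamijima, N. Marumo, and A. Takeda, ``Accelerated proximal gradient method for non-strongly convex time-varying optimization,'' arXiv:2610.11425, 2026.
\bibitem{hul} B. Hamoud, I. Usmanova, and K. Y. Levy, ``Safety in the face of adversity: Achieving zero constraint violation in online learning with slowly changing constraints,'' arXiv:2505.00398, 2025.
\bibitem{wf} J. Wang and M. Fazlyab, ``Anytime-feasible first-order optimization via safe sequential QCQP,'' arXiv:2511.19675, 2025.
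\bibitem{nn} Y. Nabou and I. Necoara, ``Moving higher-order Taylor approximations method for smooth constrained minimization problems,'' arXiv:2402.15022, 2024.
\bibitem{dn} N. Doikov and Y. Nesterov, ``Optimization methods for fully composite problems,'' arXiv:2103.12632, 2021.
\bibitem{ms} R. D. C. Monteiro and B. F. Svaiter, ``An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods,'' \emph{SIAM J. Optim.}, vol. 23, 2013.
\bibitem{ball} Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, and K. Tian, ``Acceleration with a ball optimization oracle,'' in \emph{Proc. NeurIPS}, 2020.
\bibitem{dfr} D. Drusvyatskiy, M. Fazel, and S. Roy, ``An optimal first order method based on optimal quadratic averaging,'' \emph{SIAM J. Optim.}, vol. 28, 2018.
\bibitem{lnn} C. Lemar\'echal, A. Nemirovskii, and Y. Nesterov, ``New variants of bundle methods,'' \emph{Math. Program.}, vol. 69, 1995.
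\end{thebibliography}

\appendix
Throughout the appendix we write $h:=T_s$.

\subsection{Lemmas for Theorem~\ref{thm:upper}}
Each $F_j(t,\cdot)$ is $\mu$-strongly convex on $X$, with $\mu\le1$. By the choice of $L$, the functions $F_j$, $\nabla_vF_j$ and $\nabla_{vv}F_j$ are $1$-Lipschitz in $t$, and $\nabla_{vv}F_j$ is $1$-Lipschitz in $v$. The errors of $P_j$ satisfy Assumption~\ref{as:reg}(iii) with constant $1$. In particular, for $u\in X$,
\begin{equation}\label{eq:taylor}
|M_{j,k}(u)-F_j(t_k,u)|\le\tfrac16\|u-v_k\|^3,\qquad
\|\nabla M_{j,k}(u)-\nabla_vF_j(t_k,u)\|\le\tfrac12\|u-v_k\|^2 .
\end{equation}
Let $u^\star(t)$ minimize $F(t,\cdot)$ on $X$, and put
\[
G(t,u):=F(t,u)-F(t,u^\star(t)).
\]
Then $G$ is convex in $u$ and $2$-Lipschitz in $t$, and $G(t,u)\ge\frac\mu2\|u-u^\star(t)\|^2$.

\begin{lemma}\label{lem:pen}
(a) $\nabla_vF_0(0,v_0)=0$, and $F(t,v_0)=F_0(t,v_0)$ for $t\le2h$.

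(b) If $u\in X$ and $G(t,u)\le\varepsilon$, then $f_i(t,u)<0$ for all $i\in[p]$, and $f_{\rm r}(t,u)\le f_{\rm r}(t,u')+4L\varepsilon$ for every $u'$ feasible at time $t$.
\end{lemma}
\begin{proof}
Put $\kappa:=3L\varepsilon\le B$.

(a) The first claim follows from the definition of $f_{\rm r}$. For $t\le2h$, we have $f_i(t,v_0)\le-\gamma+2\Delta h\le-\gamma/2$. Hence $\Lambda f_i(t,v_0)+\kappa\le0$.

(b) We omit $t$. Suppose that $s:=\max_{i\in[p]}f_i(u)\ge0$. Set
\[
\theta:=\frac{\Lambda s+\kappa}{\Lambda s+2B}\in(0,1),\qquad u_\theta:=(1-\theta)u+\theta\bar v .
\]
By convexity, $\Lambda f_i(u_\theta)+\kappa\le(1-\theta)\Lambda s-2\theta B+\kappa=0$. The oscillation of $f_{\rm r}$ on $X$ is at most $B$, so
\[
LF(u_\theta)=f_{\rm r}(u_\theta)\le f_{\rm r}(u)+\theta B\le f_{\rm r}(u)+(\Lambda s+\kappa)/2 .
\]
Since $LF(u)=f_{\rm r}(u)+\Lambda s+\kappa$, we get $G(u)\ge\kappa/(2L)>\varepsilon$, a contradiction. Finally, for feasible $u'$,
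\[
f_{\rm r}(u)\le LF(u)\le LF(u')+L\varepsilon\le f_{\rm r}(u')+4L\varepsilon. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:pred}
Fix $j$, $k\ge1$, $t\in[t_k,t_{k+2}]$ and $u\in X$. Let $\delta:=\|v_k-v_{k-1}\|$ and $s:=\|u-v_k\|$. Suppose that each of the two errors of $P_j(\cdot,v_k)$ has oscillation at most $\Omega$ on $[t_{k-1},t_{k+2}]$. Then
\begin{align}
|Q_{j,k}(t,u)-F_j(t,u)|&\le2h\Omega(1+s)+\tfrac13\delta^3+\delta^2s+hs^2+\tfrac16s^3,\label{eq:val}\\
\|\nabla_uQ_{j,k}(t,u)-\nabla_vF_j(t,u)\|&\le2h\Omega+\delta^2+2hs+\tfrac12s^2 .\label{eq:grad}
\end{align}
\end{lemma}
\begin{proof}
Let $Y(\tau):=(F_j,\nabla_vF_j)(\tau,v_k)$ and $e(\tau):=P_j(\tau,v_k)-\dot Y(\tau)$. Let $\bar e$ be the mean of $e$ on $[t_{k-1},t_k]$, and put $W:=Y(t_{k-1})-JM_{j,k-1}(v_k)$. Then $\hat\sigma_{j,k}=W/h-\bar e$, and therefore
\[
\big(\hat c_{j,k}(t),\hat g_{j,k}(t)\big)-Y(t)=\int_{t_k}^t(e(\tau)-\bar e)\,d\tau+\frac{t-t_k}{h}W .
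\]
By \eqref{eq:taylor}, the two components have norms at most $2h\Omega+\delta^3/3$ and $2h\Omega+\delta^2$. The Hessian of $Q_{j,k}$ differs from $\nabla_{vv}F_j(t,v_k)$ by at most $2h$. Taylor's formula for $F_j(t,\cdot)$ at $v_k$ now gives both bounds.
\end{proof}

\begin{lemma}\label{lem:adapt}
In the adaptive mode, $v$ is continuous and $G(t,v(t))\le\varepsilon$ for all $t\ge0$.
\end{lemma}
\begin{proof}
Each $w_k(t)$ is the unique minimizer of a jointly continuous function on a fixed compact set, so $w_k$ is continuous. Hence \eqref{eq:blend} is continuous, with $v_k=w_{k-1}(t_k)$. By \eqref{eq:par},
\[
h=\mu r^2/16\le r^2/16,\qquad r\le\mu/40\le1/40 .
\]

By construction, $\|v_k-v_{k-1}\|\le r$. On $[t_{k-1},t_{k+2}]$, the path lies in the convex hull of the balls of radius $r$ about $v_{k-2},\dots,v_{k+1}$, where $v_{-1}:=v_0$. Its diameter is thus at most $5r$. We may take $\Omega=6r\ge\sqrt{3h}+5r$ in Lemma~\ref{lem:pred}. For $u\in X$ with $\|u-v_k\|\le r$, \eqref{eq:val} gives
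\begin{equation}\label{eq:modelerr}
\big|\max_jQ_{j,k}(t,u)-F(t,u)\big|\le\big(\tfrac34(1+r)+\tfrac32+\tfrac r{16}\big)r^3\le2.3\,r^3 .
\end{equation}

We prove by induction that $G(t,w_k(t))\le\varepsilon$ on $[t_k,t_{k+2}]$. For $k=0$, Lemma~\ref{lem:pen}(a) gives $\|\nabla_vF_0(t,v_0)\|\le2h$ and $F(t,v_0)=F_0(t,v_0)$. Since $F\ge F_0$, strong convexity yields $G(t,v_0)\le2h^2/\mu\le\varepsilon$.

For $k\ge1$, the induction hypothesis gives
\[
\|v_k-u^\star(t_k)\|\le\sqrt{10r^3/\mu}\le r/2 .
\]
Also,
\[
\mu\|u^\star(t)-u^\star(t_k)\|^2\le G(t,u^\star(t_k))+G(t_k,u^\star(t))\le2(t-t_k)\le4h,
\]
so $\|u^\star(t)-u^\star(t_k)\|\le r/2$. Hence $u^\star(t)$ is admissible in the problem defining $w_k(t)$. Applying \eqref{eq:modelerr} at both points gives $G(t,w_k(t))\le4.6\,r^3\le\varepsilon$. This completes the induction, and convexity of $G(t,\cdot)$ gives the bound for $v(t)$.

If $w_k$ is interpolated as in Remark~\ref{rem:scope}, it stays in the same ball and the bound on $G$ grows by at most $2r^3/5$. The induction therefore still closes.
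\end{proof}

\begin{lemma}\label{lem:mom}
In the momentum mode, $G(t,v(t))\le\varepsilon$ for all $t\ge0$.
\end{lemma}
\begin{proof}
We have $\ell^5=2^{30}h^2/\mu$. Together with $h>2^{-15}\mu^3$ and $h,\mu\le1$, this gives
\begin{equation}\label{eq:rel}
\mu\le\ell,\qquad h\le\ell,\qquad h=r^3\sqrt{\mu/\ell}\le r^3,\qquad \eta=\tfrac12\ell r^2,\qquad a\eta\ge\tfrac{16}{\sqrt2}h\ge7h .
\end{equation}
We prove by induction on even $k$ that
\begin{equation}\label{eq:inv}
F(t_k,u)\ge F(t_k,v_k)-\eta+\tfrac\mu2\|u-z_k\|^2\qquad\text{for all }u\in X .
\end{equation}
For $k=0$, this follows from $F\ge F_0$ and Lemma~\ref{lem:pen}(a). Assume \eqref{eq:inv}. Write $x:=v_k$, $w:=v_{k+1}$ and $x^+:=v_{k+2}$, drop the index from $y_k,z_k,q_k,S_k$, and put $d:=\|x^+-y\|$.

\emph{Step 1: $d<2r$ and $x^+\in S$.}
Taking $u=x$ in \eqref{eq:inv} gives $\|x-z\|^2\le2\eta/\mu$. Hence
\[
\|y-x\|\le a\|z-x\|\le\sqrt{2\eta/\ell}=r .
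\]
Since $x\in S$, also $\|w-y\|\le r$. Any $u\in X$ with $\|u-y\|\le2r$ is thus within $3r$ of both $x$ and $w$. For such $u$, \eqref{eq:taylor} and \eqref{eq:rel} give
\begin{equation}\label{eq:two}
|M_k(u)-F(t_k,u)|\le4.5r^3<\eta,\qquad |M_{k+1}(u)-F(t_k,u)|\le4.5r^3+h<\eta .
\end{equation}

Let $\psi(u):=M_{k+1}(u)+\frac\ell2\|u-y\|^2$. By \eqref{eq:two}, $\psi(x)<F(t_k,x)+2\eta$. If $u\in X$ and $\|u-y\|=2r$, then \eqref{eq:two} and \eqref{eq:inv} give
\[
\psi(u)>F(t_k,u)+3\eta\ge F(t_k,x)+2\eta>\psi(x).
\]
By convexity, $\psi\le\psi(x)$ on the segment from $x$ to the minimizer $x^+$. This segment therefore does not meet the sphere $\|u-y\|=2r$. So $d<2r$ and $\|x^+-x\|\le3r$. Using \eqref{eq:two} again,
\[
M_k(x^+)\le M_{k+1}(x^+)+2\eta\le\psi(x)+2\eta\le M_k(x)+4\eta .
\]
Thus $x^+\in S$. Since $w$ is the projection of $y$ onto the convex set $S$,
\begin{equation}\label{eq:proj}
\|x^+-w\|\le d .
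\end{equation}

\emph{Step 2: the bound on $[t_k,t_{k+2}]$.}
The points $x,w,x^+$ lie in $S$, and so does the path joining them. On $S$, \eqref{eq:taylor} gives $F(t_k,\cdot)\le F(t_k,x)+5\eta$. By \eqref{eq:inv}, $G(t_k,x)\le\eta$. Hence
\[
G(t,v(t))\le6\eta+4h\le100r^3=\varepsilon\qquad\text{on }[t_k,t_{k+2}].
\]

\emph{Step 3: a new lower bound.}
Write $F^+:=F(t_{k+2},\cdot)$ and $F_j^+:=F_j(t_{k+2},\cdot)$. Optimality of $x^+$ means that
\[
\Big(\sum_j\lambda_j\nabla M_{j,k+1}(x^+)+\ell(x^+-y)\Big)^\top(u-x^+)\ge0\qquad\text{for all }u\in X .
\]
By \eqref{eq:z}, this reads $\sum_j\lambda_j\nabla F_j^+(x^+)^\top(u-x^+)\ge q^\top(u-x^+)$. By \eqref{eq:taylor} and \eqref{eq:proj}, the values of $F_j^+$ and $M_{j,k+1}$ at $x^+$ differ by at most $d^3/6+h$, and their gradients differ by at most $d^2/2+h$. Since $\lambda$ is supported on active indices,
\begin{equation}\label{eq:err}
\sum_j\lambda_jF_j^+(x^+)\ge F^+(x^+)-\xi,\qquad \|q-\ell(y-x^+)\|\le\tfrac12d^2+h,
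\end{equation}
where $\xi:=d^3/3+2h$. Strong convexity of $\sum_j\lambda_jF_j^+\le F^+$ now gives, for $u\in X$,
\begin{equation}\label{eq:new}
F^+(u)-F^+(x^+)\ge-\xi+q^\top(u-x^+)+\tfrac\mu2\|u-x^+\|^2 .
\end{equation}

\emph{Step 4: averaging.}
Moving \eqref{eq:inv} to time $t_{k+2}$ costs at most $4h$. Combining it with \eqref{eq:new} at $u=x$ gives
\begin{equation}\label{eq:old}
F^+(u)-F^+(x^+)\ge-\eta-4h-\xi+q^\top(x-x^+)+\tfrac\mu2\|u-z\|^2 .
\end{equation}
Add $a$ times \eqref{eq:new} to $1-a$ times \eqref{eq:old}. The two quadratic terms sum to at least $\frac\mu2\|u-(1-a)z-ax^+\|^2$. Completing the square gives
\[
F^+(u)-F^+(x^+)\ge\tfrac\mu2\|u-z_{k+2}\|^2-(1-a)\eta-4h-\xi+\Gamma,
\]
where
\[
\Gamma:=(1-a)\,q^\top\big(x+az-(1+a)x^+\big)-\frac{a^2}{2\mu}\|q\|^2 .
\]
We have $x+az=(1+a)y$, $a^2/\mu=(1-a^2)/\ell$ and $1-a^2\in[\frac12,1]$. With \eqref{eq:err}, it follows that
\[
\Gamma=\frac{1-a^2}{2\ell}\Big(\ell^2d^2-\|q-\ell(y-x^+)\|^2\Big)
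\ge\frac{\ell d^2}4-\frac{d^4}{4\ell}-\frac{h^2}\ell\ge\frac{d^3}3-h .
\]
The last step uses $d\le\ell/16$ and $h\le\ell$. The constant term is therefore at least $-(1-a)\eta-7h$, which is at least $-\eta$ by \eqref{eq:rel}. This proves \eqref{eq:inv} for $k+2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
In both modes, the path on $[t_k,t_{k+1}]$ is continuous, lies in $X$, and uses only measurements up to $t_k$. Lemmas~\ref{lem:adapt} and~\ref{lem:mom} give $G(t,v(t))\le\varepsilon$, so Lemma~\ref{lem:pen}(b) gives \eqref{eq:feas}.

Let $\phi_t(u):=f_0(t,u)-e^{-\beta t}g_0^\top u$. The quadratic term of $f_{\rm r}$ takes values in $[0,(\bar m-m_f)D^2/2]$. Hence Lemma~\ref{lem:pen}(b) also gives
\begin{equation}\label{eq:tilt}
\phi_t(v(t))\le\phi_t(u')+\zeta\qquad\text{for every feasible }u'.
\end{equation}
Taking $u'=v^\star(t)$ proves \eqref{eq:gap}.

If $m_f>0$, let $v_{\rm r}(t)$ minimize $\phi_t$ over the feasible set. Strong convexity and \eqref{eq:tilt} give $\|v(t)-v_{\rm r}(t)\|\le\sqrt{2\zeta/m_f}$. Adding the optimality conditions of $v_{\rm r}(t)$ and $v^\star(t)$ gives $m_f\|v_{\rm r}(t)-v^\star(t)\|\le e^{-\beta t}\|g_0\|$. This proves \eqref{eq:tube}.

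It remains to bound $\zeta$. Put $A_1:=(h^2/\mu)^{3/5}$ and $A_2:=(h/\mu)^{3/2}$, so that $A_1/A_2=(\mu^3/h)^{3/10}$. In the adaptive mode, $\varepsilon=320A_2$ and $A_2\le A_1$. In the momentum mode, $\varepsilon=800A_1$ and $A_1\le2^{9/2}A_2$. In both cases,
\[
\varepsilon\le2^{15}\min\{A_1,A_2\}\le2^{15}L^{3/2}\min\{(h^2/\bar m)^{3/5},(h/\bar m)^{3/2}\}=2^{15}L^{3/2}\mathcal E .
\]
If $\bar m>m_f$, then $\bar m=h^{3/4}=\mathcal E$. So $\bar m-m_f\le\mathcal E$ always holds, and the bound on $\zeta$ follows. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\emph{A family of problems.}
Put $m:=\max\{m_f,h^{3/4}\}$, which does not change $\mathcal E$. Let
\[
\vartheta:=(h/m^3)^{1/5},\qquad N:=\lceil\vartheta\rceil .
\]
If $\vartheta\le1$, then $N=1$ and $\mathcal E=(h/m)^{3/2}\le h$. If $\vartheta>1$, then $\vartheta\le N\le2\vartheta$ and $\mathcal E=\vartheta h=(h/(m\vartheta))^{3/2}$. In both cases,
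\begin{equation}\label{eq:N}
\mathcal E\le Nh\le2h^{3/4}\le\min\{1,2m\},\qquad \Big(\frac h{mN}\Big)^{3/2}\ge2^{-3/2}\mathcal E .
\end{equation}

Let $\Pi:=h\lceil2\pi/h\rceil$, $s_n:=n\Pi$ for $n\ge1$, and $d(t):=\frac12\sin(2\pi t/\Pi)$. Each $s_n$ is a sampling instant. We have $d\le0$ on $[s_n-3,s_n]$, and $d$ increases on $[s_n,s_n+1]$. Define $R>0$ by $4mR^2=d(Nh)$. Since $Nh/4\le d(Nh)\le Nh/2$,
\begin{equation}\label{eq:R}
\frac{Nh}{16m}\le R^2\le\frac{Nh}{8m}\le\frac14 .
\end{equation}

Let $\chi_0(t)$ equal $1$ for $|t|\le1$, $\cos^2(\pi(|t|-1)/4)$ for $1\le|t|\le3$, and $0$ otherwise. The functions $\chi_n(t):=\chi_0(t-s_n)$, $n\ge1$, have disjoint supports. Writing $v=(x,y,z)$, consider
\begin{equation}\label{eq:hard}
\begin{aligned}
f_0&=y+\tfrac m2\|v\|^2, & f_1&=-y,\\
f_2&=d(t)-4mRx-y,\qquad & f_3&=\chi(t)(x-x_0)_+^3-bz-y,
\end{aligned}
\end{equation}
where $x_0\in[0,1]$, $b\ge0$, and $\chi=\sum_{n\ge1}\theta_n\chi_n$ with $\theta_n\in\{0,1\}$.

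All these problems belong to $\mathcal P(m_f)$. Indeed, the constraints are convex, and $(0,1,0)$ has slack at least $1/2$. Assumption~\ref{as:reg} holds with $\Delta=6$ because $0\le\chi\le1$, $|\dot\chi|\le1$, $\dot\chi$ is $2$-Lipschitz, and $(x-x_0)_+\le1$ on $X$. At a point with $x\le x_0$, the cubic term contributes nothing to a measurement, even if time derivatives are included.

Suppose that $\chi(t)=0$ and $d(t)\le4mR^2$. The KKT conditions then hold at
\[
v^\star(t)=\big(d(t)_+/(4mR),\,0,\,0\big),
\]
with multipliers $\lambda_2=d(t)_+/(16mR^2)\le\frac14$, $\lambda_1=1-\lambda_2$ and $\lambda_3=0$. The Lagrangian equals $f^\star(t)+\frac m2\|v-v^\star(t)\|^2$. Hence every feasible $v$ satisfies
\begin{equation}\label{eq:growth}
f_0(t,v)-f^\star(t)\ge\tfrac34y+\tfrac m2\|v-v^\star(t)\|^2 .
\end{equation}

\emph{Part (a).}
Run the optimizer on the base problem with $\chi\equiv0$ and $b=0$. Fix $n$, and suppose that the gap is below $mR^2/32$ at every sample in $[s_n-3,s_n+Nh]$. By \eqref{eq:growth}, $x\le R/4$ at the samples in $[s_n-3,s_n]$, and $x(s_n+Nh)\ge3R/4$. Put
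\[
\bar x_j:=\max\{R/4,\ x(s_n+h),\dots,x(s_n+jh)\},\qquad0\le j\le N .
\]
Then $\bar x_N-\bar x_0\ge R/2$. So some $j\in[N]$ satisfies $x(s_n+jh)\ge\bar x_{j-1}+R/(2N)$.

Now consider the problem with $\chi=\chi_n$, $x_0=\bar x_{j-1}$ and $b=0$. By induction over the samples, it gives the same measurements as the base problem before time $s_n+jh$. The optimizer therefore reaches the same point at $s_n+jh$. This point must satisfy $f_3\le0$ in the modified problem, so
\[
y(s_n+jh)\ge\big(R/(2N)\big)^3 .
\]
By \eqref{eq:growth}, the gap on the base problem at that instant is at least $\frac34(R/(2N))^3$.

Hence, for every $n$, some sample in $[s_n-3,s_n+Nh]$ has gap at least
\[
\min\Big\{\frac{mR^2}{32},\ \frac3{32}\Big(\frac RN\Big)^3\Big\}
\ge\min\Big\{\frac{Nh}{512},\ \frac3{2048}\Big(\frac h{mN}\Big)^{3/2}\Big\}\ge\frac{\mathcal E}{2000},
\]
by \eqref{eq:R} and \eqref{eq:N}.

\emph{Part (b).}
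Here $m=m_f$ and $N=1$, and \eqref{eq:R} with $h\le m^3$ gives $R\le m$. Take
\[
x_0:=R/2,\qquad Z:=\sqrt{R^3/(32m)}\le R,\qquad b:=4mZ .
\]
If $\theta_n=0$, then $v^\star(s_n+h)=(R,0,0)$. If $\theta_n=1$, then $v^\star(s_n+h)=(R,0,Z)$. To see this, note that all three constraints vanish at that point, and that the KKT conditions hold with
\[
\lambda_3=\tfrac14,\qquad\lambda_2=\tfrac14+\tfrac{3R}{64m},\qquad\lambda_1=1-\lambda_2-\lambda_3>0 .
\]

We choose the $\theta_n$ successively. Given $\theta_1,\dots,\theta_{n-1}$, run the optimizer with $\theta_n=0$. If some sample in $[s_n-3,s_n]$ has $x>R/2$, keep $\theta_n=0$. The minimizer at that sample is $0$, so the error exceeds $Z/2$. Otherwise, both values of $\theta_n$ give the same measurements through time $s_n$, and hence the same point $v(s_n+h)$. Choose a value for which this point is at distance at least $Z/2$ from the minimizer.

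Later choices do not affect these samples. The resulting problem thus has error at least $Z/2$ at infinitely many samples. By \eqref{eq:R}, $R^3\ge\mathcal E/64$, so
\[
Z/2\ge\sqrt{\mathcal E/(8192\,m)}\ge\tfrac1{100}\sqrt{\mathcal E/m}.
\]
\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:smooth}}\label{app:smooth}
Define $v_{\rm r}(t)$ by $\nabla_v\Phi(t,v_{\rm r}(t))=e^{-\beta t}g_0$. Then $v_{\rm r}(0)=v_0$ and $v_{\rm r}(t)\in\mathcal O_\nabla(t,\rho)$. Implicit differentiation gives $\|\dot v_{\rm r}\|\le\nu$.

Along a ray from $v_{\rm r}(t)$, the gradient changes at rate at most $\Delta$ as long as the ray stays in $\mathcal O_\nabla(t,\rho)$. Since $2\Delta\nu h\le\epsilon_0$, it follows that
\begin{equation}\label{eq:ball}
\|u-v_{\rm r}(t)\|\le2\nu h\quad\Longrightarrow\quad
\|\nabla_v\Phi(t,u)\|\le e^{-\beta t}\|g_0\|+\Delta\|u-v_{\rm r}(t)\|\le\rho .
\end{equation}

Suppose that $\|v_j-v_{\rm r}(t_j)\|\le\nu h$ for $j=k-1,k$. This holds for $k=1$, since $v_1=v_0$. For $t\in[t_k,t_{k+2}]$, we then have
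\[
\|v_k-v_{k-1}\|\le3\nu h,\qquad\|v_{\rm r}(t)-v_k\|\le3\nu h .
\]
The points $v_{k-1}$, $v_k$ and $v_{\rm r}(t)$ lie in the ball of radius $2\nu h$ about $v_{\rm r}(t_k)$. By \eqref{eq:ball}, this ball is contained in $\mathcal T_\nabla(\rho)$.

The proof of \eqref{eq:grad} uses only the Lipschitz bounds on the Hessian along the segments joining these points, and the oscillation of the gradient prediction error at $v_k$. It therefore applies to $F_0/\Delta$ with $\Omega=3h$. As $\nabla_vF_0(t,v_{\rm r}(t))=0$, we obtain
\[
\|\nabla_uQ_{0,k}(t,v_{\rm r}(t))\|\le\Delta\big(6+6\nu+\tfrac{27}2\nu^2\big)h^2\le m_fKh^2 .
\]
The function $Q_{0,k}(t,\cdot)$ is $m_f$-strongly convex with minimizer $w_k(t)$. Hence
\[
\|w_k(t)-v_{\rm r}(t)\|\le Kh^2\le\nu h .
\]
Since $v_{k+1}=w_k(t_{k+1})$, the hypothesis holds for $k+1$. By induction, the last bound holds for all $k\ge1$.

Finally, $\|w_0-v_{\rm r}(t)\|\le2\nu h$ on $[0,2h]$. By \eqref{eq:blend}, $\|v(t)-v_{\rm r}(t)\|$ is at most $2\nu h$ for all $t\ge0$, and at most $Kh^2$ for $t\ge2h$. Both claims now follow from \eqref{eq:ball}. \hfill$\square$

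\end{document}
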